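# A Short Convergence Proof for Clustering DNA Storage Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading a file from synthetic DNA begins with sorting noisy reads by their strand of origin. Rashtchian et al. (NIPS 2017) gave a hashing algorithm for this task and showed that, on random references, it recovers almost every cluster while comparing few pairs of reads. We give a shorter, self-contained proof of their convergence theorem, with the same algorithm and the same bounds on rounds and comparisons. The main observation is that, once false merges are suppressed, the hash values produced by one cluster are independent of all other reads. Comparisons can then be counted by linearity of expectation, with no concentration bound for collisions. The only tail inequalities we quote are those of Markov and Chebyshev.

## 1 Introduction

A DNA storage system writes a file as many short pseudo-random strings, called *references*. Sequencing returns an unordered pool of *reads*, each a copy of some reference damaged by insertions, deletions, and substitutions. The decoder must first decide which reads belong together, and the pool is far too large to test every pair.

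Rashtchian et al. [8] proposed an agglomerative algorithm that compares two reads only if they share a long substring beginning with a random *anchor*. Their main theorem bounds its error and its number of comparisons. It appears informally as [8, Theorem 4.1] and formally as [8, Theorem C.1].

Much of their proof deals with one dependence. The cost of a round involves both the number of groups still active and the number of accidental collisions, and both are functions of the same random data. They control this product by showing that the collision counts are concentrated. We ask whether that step is needed.

**Our Contributions** We show that it is not, and we shorten the other two probabilistic estimates as well.

**Comparisons:** We condition on the hash values of one cluster and leave the other clusters random. A first-moment calculation then bounds all comparisons, within and between clusters, at once.

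**Separation:** One count of edit scripts, applied directly to the reads, excludes false merges. We need neither the mean edit distance of random strings nor its concentration.

**Anchors:** We count each anchor at its first occurrence in the reference. This avoids the variance calculation for overlapping patterns.

**Strength:** The proof works for a range of hash lengths. One choice gives the formal theorem of [8]. Another removes a factor of about $m^2$ from it, where $m$ is the reference length, and gives the informal bound as written.

### 1.1 Outline

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the result and compares the two proofs. Sections 5 and 6 cover related work and conclude. Appendices A–C contain the formal theorem and its complete proof.

## 2 Data Model and Problem Statement

The model is that of [8]. Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$, and write $d_E$ for edit distance. A *$w$-gram* is a substring of length $w$.

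**Definition 2.1** (Noisy copy). A *$p$-noisy copy* of a string $z$ is obtained by applying an independent *operation* at each position. With probability $1-p$ the letter is *kept*. With probability $p/3$ each, it is deleted, replaced by a uniform letter, or followed by an inserted uniform letter.

**Data Model** Draw $k$ independent uniform references from $\Sigma^m$. Each yields a *cluster* of $s$ independent $p$-noisy copies. The input consists of these $n=ks$ reads, treated as distinct items even when equal as strings.

**Fact 2.2.** *A read has length at most $2m$. Given the types of the $m$ operations that produced it, its letters are independent and uniform.*

Indeed, each letter of the read is either fresh or taken from the reference, and no position of the reference is used twice.

**Problem Statement** An algorithm outputs a partition of the reads into *groups*. It *recovers* a cluster if that cluster is exactly one of the groups. The goal is to recover an expected $1-\varepsilon$ fraction of the clusters with few edit distance comparisons. The recovered fraction is a lower bound on the accuracy $\mathcal A_\gamma$ of [8] for every $\gamma$.

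## 3 Clustering with Random Anchors

### 3.1 Algorithm Description

We study the serial algorithm of [8, Theorem C.1]. It has an anchor length $w$, a key length $L\ge w$, a threshold $r$, and a number of rounds $T$. Every read starts in its own group, and each round has four steps.

1. Choose a uniform *representative* from every group.
2. Choose a uniform *anchor* $a\in\Sigma^w$.
3. Give each representative, as its *keys*, all of its distinct $L$-grams that begin with $a$.
4. For every key, *compare* each pair $u,v$ of representatives holding it, and merge their groups if $d_E(u,v)\le r$.

Representatives stay fixed during a round, so the order of the merges does not matter. We count every comparison in Step 4, including redundant ones.

### 3.2 Parameters

Fix $p\in(0,1/25]$, an integer $s\ge1$, and $\varepsilon\in(0,1)$. Throughout, $m$ is sufficiently large in terms of $p,s,\varepsilon$, and constants in $O(\cdot)$ are absolute. Put

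$$w=\lceil\log_4 m\rceil,\qquad \rho=(1-2p)^L,\qquad \lambda=\ln(s/\varepsilon),\qquad T=\left\lceil\frac{160\cdot4^w\lambda}{m\rho}\right\rceil .$$

These $w$ and $T$ are those of [8], with $\beta_1=160$. We allow any integers $L,r,n$ with

$$w\le L\le\frac{\ln m}{6p},\qquad 2pm+\sqrt{m\ln m}\le r\le\frac m{10},\qquad n\le2^{m/5}. \tag{1}$$

For example, $r=\lfloor m/10\rfloor$ is always allowed.

The bound on $n$ is not a new restriction. The original proof relies on cluster separation, for which [8, Appendix A] assumes $n<e^{cm}$ with a small constant $c$. The separation bound proved there is positive only if $\ln n<m/144$.

By convexity, $2^{-x}\le1-x/2$ on $[0,1]$. Taking $x=4p$ gives

$$\rho\ge4^{-2pL}\ge m^{-1/2}. \tag{2}$$

## 4 Theoretical Analysis

### 4.1 Separation and Shared Anchors

We need two facts about the data. First, with overwhelming probability, no two reads from different clusters are within distance $r$ (Appendix A). Second, two reads from one cluster are typically within distance $r$, and an $\Omega(\rho)$ fraction of all anchors gives them a common key (Appendix B). The second fact need not hold for all clusters simultaneously, so any failure probability tending to zero is enough.

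### 4.2 Convergence and Comparisons

**Theorem 4.1** (Informal). *For $m^2<n\le 2^{m/5}$ and a suitable key length, the algorithm recovers each cluster with probability at least $1-\varepsilon$. Its expected number of comparisons is*

$$O\left(\max\left\{n^{1+4p},\ \frac{n^2}{m^{1/(6p)}}\right\}\cdot\left(1+\frac{\ln(s/\varepsilon)}s\right)\right).$$

The formal statements are Theorem C.1 and Corollary C.2.

For the proof, consider a run in which merges between different clusters are refused. It almost always coincides with the true run, and in it each cluster evolves without reference to the others. A key produced by one cluster therefore occurs in an outside read with probability at most $2m/4^L$, whatever that cluster's history. It remains to count keys. Each group produces at most two per round on average, and the number of surplus groups decays geometrically.

The table shows what this replaces.

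| Step | Proof in [8] | Proof here |
|---|---|---|
| No false merges | A cited bound on mean edit distance, bounded differences, and a Chernoff bound (Lemmas A.1–A.4) | One count of edit scripts |
| Many shared anchors | A second-moment bound (Claim C.2), then McDiarmid's inequality (Lemma C.3, details omitted) | One exponential moment for first occurrences |
| Few comparisons | Chernoff bounds for $m^2$ separate sums (Lemma C.3, details omitted), a case split (Lemma C.4), and a separate count within clusters | Linearity of expectation |
| Geometric decay | Lemma C.5 | The same idea |

## 5 Related Work

The closest work is [8], which contains the only earlier proof of this theorem that we know. We take from it the model, the algorithm, and the plan of deducing geometric decay from a lower bound on shared anchors. We use none of its lemmas.

Sharma et al. [9] prove a similar geometric contraction for their algorithm GACHA. They assume a lower bound on the merge probability and the absence of false merges, both of which must be proved here. Chachamovitz and Weinberger [2] study a different question, the error exponent of statistically optimal clustering.

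Our individual tools are standard. Counting alignments to separate random strings goes back to Chvátal and Sankoff [4]. Ganguly, Mossel, and Rácz [5] use such a count for the edit distance bound cited in [8]. Bounding the number of far points in a bucket by linearity of expectation is the usual analysis of locality sensitive hashing [7]. Our point is that it remains valid when representatives come from groups that depend on the data.

Appendix B uses Chernoff's exponential moment method [3] and the folklore fact that two $w$-grams of a random string agree with probability $4^{-w}$ even if they overlap. Gibson and Yu [6] bound the number of unmutated windows under an indel channel using a concentration inequality of Janson. We also need those windows to have distinct prefixes.

## 6 Conclusion

The convergence theorem of [8] follows from two short lemmas about pairs of reads and one independence observation. Like the original, our theorem is asymptotic in $m$. Useful explicit guarantees for references of 100–200 letters would require sharper constants.

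## A Reads from Different Clusters are Far Apart

Let $F$ be the event that some two reads from different clusters are within edit distance $r$.

**Lemma A.1.** $\Pr[F]\le1/(n^2m)$.

*Proof.* Let $u,v$ be reads from different clusters. They are independent, so we may fix $u$.

Every string within distance $r$ of $u$ can be produced by scanning $u$ from left to right with a list of $2m$ "copy" instructions and $r$ other instructions. Copies past the end of $u$ are ignored. Each other instruction has ten options: delete, insert one of four letters, substitute one of four letters, or do nothing. The binomial theorem gives $\binom Nr20^{-r}\le1.05^N$, so the number of such strings is at most

$$\binom{2m+r}{r}10^r\le200^r\cdot1.05^{2m+r}\le\left(200\cdot1.05^{21}\right)^{m/10}\le2^m .$$

By Fact 2.2, $v$ equals any given string with probability at most $\mathbb E[4^{-|v|}]$. Each position of the reference independently contributes at least one letter unless it is deleted. Hence

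$$\mathbb E[4^{-|v|}]\le\left(\frac p3+\frac{1-p/3}4\right)^m=\left(\frac{1+p}4\right)^m\le0.26^m .$$

A union bound over strings and pairs gives $\Pr[F]\le n^2\,0.52^m$. Since $n\le2^{m/5}$, we have $n^2m\Pr[F]\le m\,(2^{4/5}\cdot0.52)^m\le m\cdot0.91^m\le1$. □

## B Reads from One Cluster Share Many Anchors

Two reads *share* an anchor $a\in\Sigma^w$ if they have a common $L$-gram that begins with $a$.

**Lemma B.1.** *Let $u,v$ be two reads from one cluster. With probability $1-o(1)$ as $m\to\infty$, uniformly over (1), they satisfy $d_E(u,v)\le r$ and share at least $\rho m/20$ anchors.*

*Proof.* The distance is at most the total number of operations other than "keep" in the two reads. This number is binomial with parameters $2m$ and $p$. By Chebyshev's inequality, it exceeds $r$ with probability at most $2p/\ln m$.

Let $z$ be the reference. Call a position $i\le m/2$

- *intact* if $z_i,\dots,z_{i+L-1}$ are all kept in both reads;
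- *new* if the $w$-gram of $z$ starting at $i$ starts at no earlier position.

Positions that are both intact and new give distinct shared anchors.

Cut a prefix of $z$ into $b=\lfloor m/(4L)\rfloor$ blocks of length $2L$. Let $X_j\in[0,L]$ count the intact new positions in the first half of block $j$, and let $X=\sum_jX_j$. Since $w\le L$, the letters and operations in blocks $1,\dots,j$ determine $X_j$.

Condition on the letters and operations before block $j$, and let $i$ lie in the first half of block $j$. For each $i'<i$, the $w$-grams at $i'$ and $i$ agree with probability $4^{-w}$. To see this, reveal the letters from left to right: each of $z_i,\dots,z_{i+w-1}$ is uniform and must match a letter already revealed. So $i$ is new with probability at least $1-(m/2)4^{-w}\ge1/2$. Independently of the letters, it is intact with probability $(1-p)^{2L}\ge\rho$. The conditional mean of $X_j/L$ is therefore at least $\rho/2$.

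Since $2^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $2^{-X_j/L}$ is at most $1-\rho/4$. Applying this block by block gives $\mathbb E[2^{-X/L}]\le e^{-\rho b/4}$. By Markov's inequality,

$$\Pr[X\le\rho bL/4]\le(2/e)^{\rho b/4}.$$

Finally, (1) and (2) imply that $\rho b\to\infty$ and $bL\ge m/4-L\ge m/5$. □

## C Guarantees for the Algorithm

**Theorem C.1.** *With the parameters of Section 3.2, the algorithm recovers each cluster with probability at least $1-\varepsilon$. In particular, the expected recovered fraction is at least $1-\varepsilon$. The expected number of comparisons is*

$$O\left(\frac n\rho\left(s+\frac{nm}{4^L}\right)\left(1+\frac\lambda s\right)\right). \tag{3}$$

*Proof.* Draw the algorithm's choices in advance, independently of each other and of the data. For each round, these are an anchor and a representative for every nonempty set of read indices.

The *guarded run* uses these choices and follows the algorithm, except that it refuses to merge groups from different clusters. It still pays for comparing them. Outside $F$, it is identical to the true run.

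Fix a cluster $C$. Let $G_t$ be its number of groups after $t$ rounds of the guarded run, and put $\alpha=\rho/80$. Since $m\le4^w<4m$, we have $2\lambda\le\alpha T\le8\lambda+1$.

**Correctness.** By Lemma B.1 and a union bound, with probability at least $1-\varepsilon/(4s)$ every pair in $C$ is within distance $r$ and shares at least an $\alpha$ fraction of all anchors.

Fix such reads, the first $t$ rounds, and the representatives for round $t+1$. Mark one group of $C$. Over the choice of anchor, each of the other $G_t-1$ groups joins the marked one with probability at least $\alpha$. So the conditional mean of $G_{t+1}-1$ is at most $(1-\alpha)(G_t-1)$. Using $G_t\le s$ for all other reads, we obtain

$$\mathbb E[G_t-1]\le(s-1)(1-\alpha)^t+\varepsilon/4 . \tag{4}$$

In particular, $\Pr[G_T>1]\le(s-1)(\varepsilon/s)^2+\varepsilon/4\le\varepsilon/2$. Lemma A.1 gives $\Pr[F]\le\varepsilon/2$. If neither event occurs, the true run recovers $C$.

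**Number of Comparisons.** Consider round $t+1$ of the guarded run. Let $K$ be the set of pairs $(u,y)$ in which $u\in C$ is a representative and $y$ is one of its keys. A representative has at most $2m$ positions, and the fresh anchor occurs at each with probability at most $4^{-w}\le1/m$. Thus $\mathbb E|K|\le2\,\mathbb E[G_t]$.

The set $K$ is determined by the reads of $C$ and the choices drawn in advance. *It is therefore independent of the reads outside $C$.* Given $K$, Fact 2.2 shows that any one of its keys occurs in any one outside read with probability at most $2m/4^L$. A pair $(u,y)$ causes at most one comparison for each read containing $y$. So, given $K$, each of its pairs causes at most $s+2nm/4^L$ comparisons in expectation.

Summing over the $k=n/s$ identically distributed clusters and over all rounds, the guarded run has expected cost at most

$$\frac{2n}s\left(s+\frac{2nm}{4^L}\right)\sum_{t=0}^{T-1}\mathbb E[G_t].$$

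By (4), the sum is at most $2T+s/\alpha=O((s+\lambda)/\rho)$. This gives (3) for the guarded run.

The true run differs only on $F$, and it never makes more than $\binom n2\cdot2m\le n^2m$ comparisons in a round. By Lemma A.1, this adds at most $T$ to the expectation, which (3) absorbs. □

### C.1 Choosing the Key Length

It remains to substitute values of $L$. Part 1 below gives every bound of [8, Theorem C.1], with $\log_4(n/m)$ rounded to an integer. Part 2 gives the bound of [8, Theorem 4.1].

**Corollary C.2.** *Suppose also that $n>m^2$, and write $L_0=\lfloor\ln m/(6p)\rfloor$ and $\Lambda=1+\ln(s/\varepsilon)/s$. For either choice of $L$ below, $T$ rounds recover an expected fraction at least $1-\varepsilon$ of the clusters.*

1. *For $L=\min\{L_0,\lceil\log_4(n/m)\rceil\}$, the expected number of comparisons is*
$$O\left(\frac{n^2m\,\Lambda}{4^L(1-2p)^L}\right).$$
*This is $O(n^2\Lambda/m^{1/(6p)})$ if $L=L_0$, and $O(n^{1+2p}m^{2-2p}\Lambda)$ if $L=\lceil\log_4(n/m)\rceil$.*

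2. *For $L=\min\{L_0,\lceil\log_4(nm)\rceil\}$, the expected number of comparisons is*
$$O\left(\max\left\{n^{1+4p},\ n^2/m^{1/(6p)}\right\}\Lambda\right).$$

*Proof.* Both choices satisfy (1), because $n>m^2$. By (2), $4^L\rho\ge4^{(1-2p)L}$. For $p\le1/25$ we have $(1-2p)\ln4\ge1+6p$, and so

$$4^L\rho\ge\tfrac14\,m^{1+1/(6p)}\qquad\text{when }L=L_0. \tag{5}$$

1. Here $nm/4^L\ge m^2/4\ge s$, so (3) is the first stated bound. The two special cases follow from (5) and from $4^L\rho\ge(n/m)^{1-2p}$, respectively.

2. Here $1/\rho\le(4nm)^{2p}\le2n^{3p}$, and $s\le n^p$ for large $m$. Thus $ns/\rho\le2n^{1+4p}$. The other term of (3) is $n^2m/(4^L\rho)$. It is at most $n/\rho$ if $4^L\ge nm$. Otherwise $L=L_0$, and (5) bounds it by $4n^2/m^{1/(6p)}$. □

**Remark C.3** (One key per representative). Algorithm 1 of [8] assigns a single hash value to each representative. With anchor length $L$ and no extension, its hash is MinHash [1]: the key is the read's least $L$-gram under a random ordering of $\Sigma^L$, and a read shorter than $L$ gets no key.

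The proof above also covers this rule, run on one core with the signature tests off. Two reads that share $\rho m/20$ anchors have at least that many distinct common $L$-grams, out of at most $4m$ in total. They therefore receive the same key with probability at least $\alpha$. Moreover $|K|\le G_t$, and nothing else in the proof changes.
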